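\documentclass[pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Gin}{G_{\mathrm{in}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Limits of universality for the response function\\ of perturbed quantum many-body systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the relaxation theory of Dabelow and Reimann, the effect of a typical perturbation is described by a response function $g(t)$, which solves a non-linear equation involving the perturbation's variance profile. They argued that two parameters of the profile almost fix $g(t)$. We study how much of this universality survives for arbitrary profiles of finite total weight, at any coupling. In the worst case, their two parameters predict $g(t)^2$ no better than a constant does. With $n$ freely chosen parameters that depend continuously on the profile, the best possible error over any fixed number of relaxation times is of order exactly $1/n$. We also prove two estimates whose constants do not depend on the profile. The first determines $1-g(t)^2$ up to a constant factor at all times and rules out complete revivals. The second gives algebraic decay in units of one explicit relaxation time. That time is set by the root mean square of the time-dependent golden-rule rate, rather than by its mean.
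\end{abstract}

\maketitle

\section{Introduction}
\label{s1}

A prediction for the response of a many-body system is useful only if it requires little information about the perturbation. Random matrix theory offers a first reduction of this kind. It replaces the perturbation by a profile, namely the mean square of its matrix elements as a function of the energy transfer. The profile is still an entire function, however, and one would like to know how much of it matters.

Our starting point is the work of Dabelow and Reimann \cite{dab21}, which builds on Refs.~\cite{dab20,dab20a}. There the profile enters the dynamics through a single response function $g(t)$. Limiting cases and numerical solutions led these authors to conclude that $g(t)$ is nearly determined by the strength and the band width of the perturbation, and to propose a formula in these two parameters. Here we ask which features of $g(t)$ are common to \emph{all} profiles of finite total weight, and how far any formula with finitely many parameters can be improved. The setting is recalled in Sec.~\ref{s2} and the answers are stated in Sec.~\ref{s3}.

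Our first two results, proved in Secs.~\ref{s4} and \ref{s5}, establish a weak but unconditional form of universality. Every such profile has one explicit relaxation time $\tau$. In units of $\tau$, all response functions obey the same bound on $\int\dot g^2$ and lie below the same decaying envelope. Once $g^2$ has dropped, it can never return arbitrarily close to one, and we find the sharp exponent in this statement.

Our third result, proved in Sec.~\ref{s6}, shows where universality ends. No prediction from $n$ continuous parameters has a worst-case error below a constant times $1/n$. Over any fixed number of relaxation times this order is attained. Earlier work is discussed in Sec.~\ref{s7}, and two examples follow in Sec.~\ref{s8}.

\section{Setting the stage}
\label{s2}

Consider a Hamiltonian $H_0+\lambda V$ with density of states $D$. In the eigenbasis of $H_0$, the matrix elements of $V$ are independent up to Hermiticity, unbiased, and of variance $\sigma^2(x)$ at energy difference $x$. The prediction of Refs.~\cite{dab20,dab21} for an observable $A$ is
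\begin{equation}
\langle A\rangle_{\rho(t)}-\langle A\rangle_{\bar\rho}
=|g(t)|^2\,\bigl\{\langle A\rangle_{\rho_0(t)}-\langle A\rangle_{\bar\rho}\bigr\},
\label{pred}
\end{equation}
where $\rho(t)$, $\rho_0(t)$ and $\bar\rho$ are the perturbed, unperturbed and time-averaged perturbed states. With $f(x):=\lambda^2D\sigma^2(x)$, the response function is the solution of \cite{dab21}
\begin{equation}
\dot g(t)=-\int_0^t g(t-s)\,g(s)\,\tilde f(s)\,ds,\qquad g(0)=1,\qquad
\tilde f(t):=\int e^{ixt}f(dx).
\label{ide}
\end{equation}
The two parameters of Ref.~\cite{dab21} are the strength $\alpha\lambda^2=f(0)$ and the band width $\Delta_v=f(0)^{-1}\int_0^\infty f(x)\,dx$.

All our statements concern the solution of (\ref{ide}). We do not examine when (\ref{pred}) applies to a given physical system. By a \emph{profile} we mean any nonzero, even, positive measure $f$ on $\RR$ of finite total weight. The coupling $\lambda$ is included in $f$. No smoothness or monotonicity is assumed, so gaps and sharp lines are allowed.

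For every profile, $g(t)=\int e^{iEt}\nu(dE)$ with an even probability measure $\nu$ of finite variance (see Appendix~\ref{appA}). In particular, $g$ is real and $|g|\le1$. For $\im z<0$, the function
\begin{equation}
G(z):=\int\frac{\nu(dE)}{z-E}=i\int_0^\infty e^{-izt}g(t)\,dt
\label{G}
\end{equation}
satisfies
\begin{equation}
1/G=z-\Sigma,\qquad \Sigma(z):=(f*G)(z)=\int G(z-y)\,f(dy).
\label{dyson}
\end{equation}

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. They never depend on the profile. We write $X\asymp X'$ if $cX'\le X\le CX'$. The norm of $L^2(\RR)$ is $\|\cdot\|$, and that of $L^2(I)$ is $\|\cdot\|_I$.

\section{Main results}
\label{s3}

The time-dependent golden-rule rate for the amplitude $g$ is
\begin{equation}
\Psi(t):=\int_0^t\tilde f(s)\,ds=\int\frac{\sin xt}{x}\,f(dx).
\end{equation}
From it we form
\begin{equation}
S_1(t):=\int_0^t\Psi(s)\,ds=\int\frac{1-\cos xt}{x^2}\,f(dx),\qquad
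S_2(t):=t\int_0^t\Psi(s)^2\,ds .
\end{equation}
Clearly $0\le S_1\le\sqrt{S_2}$, and $S_2(t)/t$ is positive and non-decreasing. Hence there is a unique \emph{relaxation time} $\tau$ with
\begin{equation}
S_2(\tau)=1 .
\label{tau}
\end{equation}
In words, $1/\tau$ is the root mean square of $\Psi$ over $[0,\tau]$.

According to (\ref{pred}), the quantity $1-g^2$ measures how much the perturbation has changed the dynamics. Our first result determines it up to a constant factor.

\begin{theorem}
\label{t1}
For every profile and every $t>0$,
\begin{equation}
1-g(t)^2\asymp\min\{1,\;S_1(t)+S_2(t)\}.
\label{law}
\end{equation}
Consequently, for all $0<s\le t$,
\begin{equation}
1-g(t)^2\ge c\,\min\Bigl\{1,\;\frac ts\,\bigl[1-g(s)^2\bigr]^2\Bigr\}.
\label{irr}
\end{equation}
The exponent $2$ of the square bracket cannot be lowered, even for smooth profiles and $t=2s$.
\end{theorem}

The term $S_1$ is the result of lowest-order perturbation theory, and it can return to zero. The term $S_2$ only grows. Our second result controls the entire subsequent evolution.

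\begin{theorem}
\label{t2}
There is an absolute constant $\kappa\in(0,1/4]$ such that, for every profile,
\begin{gather}
\int_0^\infty\dot g(t)^2\,dt\asymp\frac1\tau ,
\label{action}\\
|g(t)|\le C\,(\tau/t)^\kappa\qquad\text{for all }t>0 .
\label{decay}
\end{gather}
\end{theorem}

In particular, the first and the last time at which $g^2=1/2$ both lie between $c\tau$ and $C\tau$.

We now formalize predictions with few parameters. An \emph{$n$-parameter prediction} consists of a map $P$ from profiles to $\RR^n$, continuous in the total variation norm, and an arbitrary rule that assigns a function $h_p(t)$ to each $p\in\RR^n$. For $1\le K\le\infty$, the best possible error over $K$ relaxation times is
\begin{equation}
e_n(K):=\inf_{P,h}\ \sup_f\ \sup_{0\le t\le K\tau}\ \bigl|g(t)^2-h_{P(f)}(t)\bigr| .
\end{equation}

\begin{theorem}
\label{t3}
(a) Fix any finite positive values of $\alpha\lambda^2$ and $\Delta_v$, and let $f$ range over the positive sums of at most two centered Lorentzians with these values. Then $\sup_f\sup_{t\ge0}|g(t)^2-h(t)|\ge1/2$ for every function $h$. The constant $h=1/2$ attains this bound.

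(b) For all $n\ge1$ and $1\le K<\infty$,
\begin{equation}
\frac cn\le e_n(K)\le\frac{C\sqrt K}{n},\qquad
\frac cn\le e_n(\infty)\le \frac{C}{n^{2\kappa}} .
\label{width}
\end{equation}
The lower bounds remain true if only smooth profiles are admitted.
\end{theorem}

The profiles in (a) belong to the class treated analytically in Ref.~\cite{dab21}. Part (a) is a worst-case statement and does not conflict with the good agreement found there for particular examples.

\section{Short times}
\label{s4}

For $T>0$, the function $g(Tt)$ is the response function of the profile with Fourier transform $T^2\tilde f(Tt)$. The associated functions $S_{1,2}$ are $S_{1,2}(Tt)$. We may therefore place any given time at $t=1$. Put
\begin{equation}
\epsilon:=\sqrt{S_2(1)}=\|\Psi\|_{[0,1]} .
\end{equation}

\subsection{Local weights of the profile}

Small $\epsilon$ does not mean small total weight. To see what it does mean, define
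\begin{equation}
W(x):=\frac1{\sqrt{1+x^2}},\qquad \xi_0(x):=\frac{x}{1+x^2},\qquad
I_j:=[j,j+1),\qquad a_j:=W(j)f(I_j)\quad(j\in\mathbb Z).
\end{equation}
The following Fourier estimates are proved in Appendix~\ref{appB}.

\begin{lemma}
\label{l1}
For every profile the following hold.

(i) $\sum_ja_j^2\asymp\epsilon^2$, and $S_2(2t)\le CS_2(t)$ for all $t>0$.

(ii) $\|W\,(f*u)\|\le C\epsilon\,\|u/W\|$ for every function $u$ with $u/W\in L^2$.

(iii) $\|(f*\xi_0)/x\|\le C\epsilon$. Moreover, $|(f'*\xi_0)(x)|\le C\epsilon|x|$ for every even measure $f'$ with $0\le f'\le f$.
\end{lemma}

\subsection{Expansion of $g(t)$}

\begin{lemma}
\label{l2}
If $\epsilon\le1/4$, then
\begin{equation}
\max_{[0,1]}|1-g|\le2\epsilon,\qquad \|\dot g+\Psi\|_{[0,1]}\le6\epsilon^2 .
\label{lin}
\end{equation}
There is an absolute constant $\epsilon_0\in(0,1/12]$ such that $1-g(1)^2\asymp S_1(1)+S_2(1)$ whenever $\epsilon\le\epsilon_0$.
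\end{lemma}

\begin{proof}
Since $\tilde f=\dot\Psi$, integration by parts turns (\ref{ide}) into
\begin{equation}
\dot g(t)=-g(t)\Psi(t)+\int_0^t[\Psi(s)-\Psi(t-s)]\,g(t-s)\,\dot g(s)\,ds .
\label{ibp}
\end{equation}
For $t\le1$, the integral has modulus at most $2\epsilon\|\dot g\|_{[0,1]}$. It follows that $\|\dot g\|_{[0,1]}\le2\epsilon$, and then (\ref{lin}) follows.

Now insert $g=1-S_1+O(\epsilon^2)$ into the first term of (\ref{ibp}) and (\ref{lin}) into the second, and integrate over $[0,1]$. With $S_1=S_1(1)$ this gives
\begin{equation}
1-g(1)=S_1-\tfrac12S_1^2+J+O(\epsilon^3),\qquad
J:=\frac12\iint\limits_{s,s'\ge0,\ s+s'\le1}[\Psi(s)-\Psi(s')]^2\,ds\,ds' .
\label{second}
\end{equation}

We claim that $S_1^2+J\ge c\epsilon^2$. Let $m$ be the mean of $\Psi$ over $[0,h]$, where $0<h\le1/2$. Jensen's inequality yields $\|\Psi-m\|_{[0,1-h]}^2\le2J/h$. Splitting the integral $S_1$ at $1-h$, we obtain
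\[
|m|/2\le S_1+\sqrt{2J/h}+\sqrt h\,\epsilon .
\]
By the second part of Lemma~\ref{l1}(i), therefore,
\[
c\epsilon\le\|\Psi\|_{[0,1/2]}\le|m|+\sqrt{2J/h}\le2S_1+3\sqrt{2J/h}+2\sqrt h\,\epsilon .
\]
A small absolute choice of $h$ proves the claim.

As $0\le S_1\le1/4$, Eq.~(\ref{second}) now gives $1-g(1)\ge S_1/2+c\epsilon^2-C\epsilon^3$. Conversely, $1-g(1)\le S_1+6\epsilon^2$ by (\ref{lin}). Since $3/2\le1+g(1)\le2$, the lemma follows.
\end{proof}

\section{Bounds for arbitrary times}
\label{s5}

In this section we choose the unit of time so that $\epsilon$ equals a small absolute constant, at most $\epsilon_0$. Its value will be fixed at the end of Sec.~\ref{s52}, and until then no constant depends on it. Since $S_2(t)/t$ is non-decreasing, $1\le\tau\le\epsilon^{-2}$. It thus suffices to prove Theorem~\ref{t2} with $\tau$ replaced by $1$.

\subsection{A contraction property}
\label{s51}

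Fix $0<\eta\le1$ and regard all functions of $z=x-i\eta$ as functions of $x\in\RR$. All estimates will be uniform in $\eta$. Write $G=|G|e^{i\theta}$ and $w:=\im G>0$. Equations (\ref{G}) and (\ref{dyson}) give
\begin{equation}
\int w\,dx=\pi,\qquad \eta|G'|\le w,\qquad \frac{w}{|G|^2}=\eta+f*w .
\label{w}
\end{equation}
In particular, $\eta\|G\|^2\le\pi$.

For any function $\xi$ we have
\begin{equation}
\|G\,(f*|\xi|)\|\le\|\xi/G\| .
\label{contr}
\end{equation}
This is the Schur-test bound familiar from quadratic vector equations \cite{aek}. Indeed, Cauchy--Schwarz gives $(f*|\xi|)^2\le(f*w)\,\bigl(f*(|\xi|^2/w)\bigr)$. Using (\ref{w}) twice and the evenness of $f$, we find
\[
\int|G|^2(f*|\xi|)^2\le\int w\,\Bigl(f*\frac{|\xi|^2}{w}\Bigr)=\int\frac{|\xi|^2}{w}\,(f*w)\le\int\frac{|\xi|^2}{|G|^2}.
\]

\subsection{The integral of $\dot g^2$}
\label{s52}

Our aim is to bound
\begin{equation}
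Y:=\|xG-1\| .
\end{equation}
This number is finite, because $|zG-1|=|G\Sigma|\le f(\RR)|G|/\eta$. We let $R$ stand for any quantity bounded by $C\epsilon(1+Y)$, and we set $\Gin:=G\,\one_{[-1,1]}$. For $|x|>1$ we have $G-\xi_0=(xG-1+W^2)/x$. Hence
\begin{equation}
\|x\Gin\|+\|(G-\Gin-\xi_0)/W\|\le C(1+Y).
\label{out}
\end{equation}

Let $\xi$ be a real Lipschitz function with $|\xi|\le W$ and $|\xi'|\le2W$. We first show that
\begin{equation}
\|\xi\Sigma\|\le\|(\xi f)*\Gin\|+R .
\label{comm}
\end{equation}
Decompose $\Sigma=f*\Gin+f*\xi_0+f*(G-\Gin-\xi_0)$. The last two terms contribute $R$, by Lemma~\ref{l1}(ii),(iii) and (\ref{out}). For the first term, note that $|\xi(x)-\xi(y)|\le CW(x)|x-y|$ if $|x-y|\le1$. Therefore
\[
\bigl|\xi\,(f*\Gin)-(\xi f)*\Gin\bigr|\le CW\,(f*|x\Gin|),
\]
which again has norm at most $R$. This proves (\ref{comm}).

The difficulty is that $Y$ does not control $\Gin$ near $x=0$, while the convolution in (\ref{comm}) copies $\Gin$ to other energies. We measure the size of these copies by
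\begin{equation}
Q^2:=\iint e^{-|y-y'|}\,\mu(dy)\,\mu(dy'),\qquad \mu:=|\xi_0|f .
\end{equation}
Translates of $\Gin$ by $y$ and $y'$ are orthogonal if $|y-y'|>2$. Thus
\begin{equation}
\|(\xi_0f)*\Gin\|\le e\,Q\|\Gin\| .
\label{copies}
\end{equation}
We now apply (\ref{contr}) to two test functions.

\emph{First test function.} Here we exploit that $f$ makes copies on both sides of the origin, which gains a factor $\sqrt2$. We claim that
\begin{equation}
Q\|\Gin\|\le C+R .
\label{stepA}
\end{equation}
We may assume $Q>0$. Put $b:=Q^{-1}e^{-|\cdot|}*\mu$ and $\xi_1:=b\,|\xi_0|$. The Fourier transform of $e^{-|x|}$ takes values in $(0,2]$. Hence $b\le1$ by Cauchy--Schwarz, and $\|b\|^2\le2$ by Plancherel. Also $|b'|\le b$. Thus $\xi_1$ is even, $|\xi_1'|\le2bW$, and $\int\xi_1\,df=Q$.

Both $b$ and $W$ change by a bounded factor over unit distances. For $|x|\le1$, Lemma~\ref{l1}(i) therefore gives
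\[
|(f*\xi_1)(x)-Q|\le C|x|\int bW\,df\le C|x|\,\|b\|\Bigl(\sum_ja_j^2\Bigr)^{1/2}\le C\epsilon|x| .
\]
With (\ref{out}), (\ref{contr}) and $|z\xi_0|\le1$, we get
\[
Q\|\Gin\|-R\le\|G\,(f*\xi_1)\|\le\|\xi_1(z-\Sigma)\|\le\sqrt2+\|\xi_1\Sigma\| .
\]
Since $\xi_1(0)=0$, its restrictions $\xi_\pm$ to the two half-axes are admissible in (\ref{comm}). Each measure $\xi_\pm f$ has weight $Q/2$, so $\|\xi_\pm\Sigma\|\le Q\|\Gin\|/2+R$. The two functions $\xi_\pm\Sigma$ are orthogonal, whence
\[
\|\xi_1\Sigma\|\le Q\|\Gin\|/\sqrt2+R .
\]
As $1/\sqrt2<1$, the claim (\ref{stepA}) follows.

\emph{Second test function.} Take $\xi=G-\xi_0$. By (\ref{dyson}), (\ref{comm}), (\ref{copies}) and (\ref{stepA}),
\begin{equation}
\|1-\xi_0/G\|\le\|1-z\xi_0\|+\|\xi_0\Sigma\|\le C+R .
\label{stepB}
\end{equation}
On the other hand, (\ref{dyson}) can be written as
\[
xG-1=G\,\bigl(f*(G-\xi_0)\bigr)+i\eta G+\bigl[(xG-1)+1\bigr]\frac{f*\xi_0}{x}.
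\]
The first term has norm at most $C+R$, by (\ref{contr}) and (\ref{stepB}). The second has norm at most $\sqrt\pi$. The third has norm at most $R$, by Lemma~\ref{l1}(iii). Altogether,
\[
Y\le C+C\epsilon(1+Y).
\]

We now fix $\epsilon$ so small that $C\epsilon\le1/2$, both here and in Lemma~\ref{l1}(iii). Then
\begin{equation}
\|xG-1\|\le C,\qquad Q\|\Gin\|\le C,\qquad \|1-\xi_0/G\|\le C .
\label{apriori}
\end{equation}
Since $zG-1=\int_0^\infty e^{-izt}\dot g(t)\,dt$, Plancherel's theorem gives $\int_0^\infty e^{-2\eta t}\dot g^2\,dt\le C$. Letting $\eta\downarrow0$ proves the upper bound in (\ref{action}). The lower bound follows from (\ref{lin}), which gives $\|\dot g\|_{[0,1]}\ge\epsilon/2$.

\subsection{Small energies}
\label{s53}

The first bound in (\ref{apriori}) still permits a narrow peak at $x=0$. We next show that
\begin{equation}
\int_{|x|\le\ell}w\,dx\le C\ell^{1/4}\qquad\text{for }\eta\le\ell\le1 .
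\label{small}
\end{equation}
If $Q\ge\ell^{1/4}$, this follows from $\|\Gin\|\le C/Q$ and Cauchy--Schwarz.

Otherwise, put $r:=C_1\ell^{1/4}$ with a large absolute constant $C_1\ge2$. We may assume $r\le1$, since $\int w=\pi$. For $|y|>r$ we have $W(y)\le\sqrt2\,|\xi_0(y)|/r$, and moreover $\sum_j\mu(I_j)^2\le eQ^2$. Hence
\[
c\epsilon\le\Bigl(\sum_ja_j^2\Bigr)^{1/2}\le Cf([-r,r])+CQ/r\le Cf([-r,r])+C/C_1 .
\]
For large $C_1$ this yields $f([-r,r])\ge c$.

Let $w_r(y):=\im G(y-ir)$. From (\ref{G}) we get $w_r(y)\ge w_r(0)/3$ for $|y|\le r$. From (\ref{w}) we get $w_r\,(f*w_r)\le1$. Together these imply $w_r(0)^2\le3/f([-r,r])\le C$. Finally, $w_r$ is the Poisson integral of $w$ at distance $r-\eta$, and $\eta\le\ell\le r/2$. Thus $\int_{|x|\le\ell}w\le2\pi r\,w_r(0)$, which proves (\ref{small}).

\subsection{Uniform decay}
\label{s54}

By (\ref{G}), $G'(z)=\int_0^\infty te^{-izt}g(t)\,dt$. Fourier inversion with $\eta=1/t$ gives
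\begin{equation}
|g(t)|\le\frac{e}{2\pi}\,\eta\int|G'|\,dx .
\label{inv}
\end{equation}
The plan is as follows. Where $\eta|G'|$ is not small, the product $G(x)G(y)$ must be nearly real for energies $y$ coupled to $x$. But the imaginary part of (\ref{dyson}) forbids this unless $xw(x)$ is small.

For a function of two variables, set $\langle F(x,y)\rangle_f:=\int dx\int f(dh)\,F(x,x+h)$. This expression is invariant under the exchange of $x$ and $y$. We write arguments as subscripts.

Let $q:=\eta G'/w$ and $p:=e^{-2i\theta}q$, so that $|p|=|q|\le1$. Differentiating (\ref{dyson}) gives $f*G'=1+G'/G^2$. By (\ref{w}), this reads $f*(wq)=\eta+(\eta+f*w)\,p$. Expanding the square, we obtain
\[
\bigl\langle w_xw_y|q_y-p_x|^2\bigr\rangle_f=-2\eta\int w\,(\re p+|p|^2)\,dx\le\frac{\pi\eta}{2}.
\]
The same bound holds with $x$ and $y$ exchanged. Since
\[
(1-e^{-2i(\theta_x+\theta_y)})\,q_x=(q_x-p_y)+e^{-2i\theta_y}(q_y-p_x),
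\]
we conclude that
\begin{equation}
\bigl\langle w_xw_y|q_x|^2\sin^2(\theta_x+\theta_y)\bigr\rangle_f\le\frac{\pi\eta}2 .
\label{diss}
\end{equation}

Let $2\le L\le1/\eta$. We write $X\preceq X'$ if $X\le L^CX'$ with an absolute $C$. Define
\[
M:=\{x:\ L^{-1}\le|x|\le L,\ \ \eta|G'|\ge L^{-2},\ \ |G|\le L^3\},\qquad
Z:=\{y:\ \sin\theta_y\ge L^{-5}/2\}.
\]
On $M$ we have $L^{-2}\le w\le|G|\le L^3$, and hence $\sin\theta\ge L^{-5}$ and $w|q|^2\ge L^{-7}$. Thus (\ref{diss}) implies
\begin{equation}
\bigl\langle\one_M(x)\,w_y\sin^2(\theta_x+\theta_y)\bigr\rangle_f\preceq\eta .
\label{diss2}
\end{equation}
Also $\sin\theta\le|xG-1|$, so the Lebesgue measure of $Z$ satisfies $|Z|\preceq1$ by (\ref{apriori}).

We draw two consequences from (\ref{diss2}). First, on $Z$ we have $|G|\preceq w$. Moreover, (\ref{contr}) gives $\int_Z|G|\,(f*\one_M)\le|Z|^{1/2}\|\one_M/G\|\preceq1$. Cauchy--Schwarz then yields
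\begin{equation}
T_1:=\bigl\langle\one_M(x)\one_Z(y)\,|G_y|\,|\sin(\theta_x+\theta_y)|\bigr\rangle_f\preceq\sqrt\eta .
\label{T1}
\end{equation}
Second, for $x\in M$ and $y\notin Z$ we have $|\sin(\theta_x+\theta_y)|\ge\sin\theta_x-\sin\theta_y\ge L^{-5}/2$. Hence $\int_{Z^c}w\,(f*\one_M)\preceq\eta$. By (\ref{w}), $w\ge|G|^2(f*w)\ge L^{-2}|G|^2(f*\one_M)$ everywhere. It follows that
\begin{equation}
\|G\,(f*\one_M)\|_{Z^c}\preceq\sqrt\eta .
\label{cut}
\end{equation}

To use these bounds independently of the total weight of $f$, we split the profile. Put $\zeta:=\eta^{1/4}$. Let $B$ be the union of the sets $I_j\cup(-I_j)$ over all $j$ with $a_j\ge\zeta$. There are at most $C\zeta^{-2}$ such $j$. Write $f=f'+f''$, where $f''$ is the restriction of $f$ to $B$. Both parts are even, and $W(j)f'(I_j)\le\zeta$ for all $j$. The imaginary part of $zG-1=G\,(f*G)$ is
\[
(x-f'*\xi_0)\,w=\eta\re G+\im\bigl[G\,(f''*G)\bigr]+\im\bigl[G\,\bigl(f'*(G-\xi_0)\bigr)\bigr].
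\]
By our choice of $\epsilon$, the left side has modulus at least $|x|w/2$. We take moduli, integrate over $M$, and use $\im(G_xG_y)=|G_x||G_y|\sin(\theta_x+\theta_y)$. The result is
\[
\int_Mw\preceq\eta+T_1+\int_{Z^c}|G|\,(f''*\one_M)+\int_{Z^c}|G-\xi_0|\,(f'*\one_M)+\int_Z|G-\xi_0|\,(f'*\one_M).
\]
Call the last three integrals $T_2$, $T_3$ and $T_4$.
\begin{itemize}
\item The function $f''*\one_M$ vanishes outside a set of measure $CL\zeta^{-2}$. So $T_2\preceq\sqrt\eta/\zeta$ by (\ref{cut}).
\item The last bound in (\ref{apriori}) and (\ref{cut}) give $T_3\preceq\sqrt\eta$.
\item We have $W\,(f'*\one_M)\preceq\zeta$ pointwise, so $T_4\preceq\zeta\int_Z|G-\xi_0|/W$. This integral is $\preceq1$. For the part $|y|>1$, use (\ref{out}) and $|Z|\preceq1$. For the part $|y|\le1$, use $|G|\preceq w$ on $Z$ and $\int w=\pi$.
\end{itemize}
Together with (\ref{T1}), we have shown that $\int_M\eta|G'|\le\int_Mw\preceq\eta^{1/4}$.

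It remains to integrate $\eta|G'|\le w$ over the complement of $M$, which has four parts.
\begin{itemize}
\item The region $|x|<1/L$ contributes at most $CL^{-1/4}$, by (\ref{small}).
\item The region $|x|>L$ contributes at most $CL^{-1/2}$, because $\|xw\|\le\|xG-1\|\le C$.
\item The points with $L^{-1}\le|x|\le L$ and $\eta|G'|<L^{-2}$ contribute at most $2/L$.
\item The points with $L^{-1}\le|x|\le L$ and $|G|>L^3$ contribute at most $L^{-3}\int_{|x|\ge1/L}|G|^2\le C/L$, by (\ref{apriori}).
\end{itemize}
Hence, with an absolute constant $C_2$,
\begin{equation}
\eta\int|G'|\,dx\le L^{C_2}\eta^{1/4}+CL^{-1/4}.
\end{equation}
Choose $L=\eta^{-1/(4C_2+1)}$, which is admissible once $t=1/\eta$ exceeds an absolute constant. Then (\ref{inv}) gives (\ref{decay}) with $\kappa=1/(16C_2+4)$. For smaller $t$, the bound follows from $|g|\le1$. This completes the proof of Theorem~\ref{t2}.

\subsection{Absence of revivals}
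\label{s55}

We can now prove Theorem~\ref{t1}. For $t\le1$ we have $S_2(t)\le\epsilon_0^2$, so (\ref{law}) is Lemma~\ref{l2} in different units.

For $t\ge1$, the right side of (\ref{law}) lies in $[\epsilon^2,1]$, and we must show that $1-|g(t)|\ge c$. With a suitable sign, the function $E\mapsto e^{iEt}\mp1$ has norm $d:=\sqrt{2(1-|g(t)|)}$ in $L^2(\nu)$. By telescoping, $|g(jt)|\ge1-jd$ for every positive integer $j$. By (\ref{decay}), there is an absolute $j$ such that $|g(jt)|\le1/2$ for all $t\ge1$. Thus $d\ge1/(2j)$, which proves (\ref{law}).

Since $S_1\le\sqrt{S_2}$, Eq.~(\ref{law}) gives $1-g(s)^2\le C\sqrt{S_2(s)}$. Combining this with $S_2(t)\ge(t/s)S_2(s)$ and the lower bound in (\ref{law}) yields (\ref{irr}). The optimality of the exponent is shown in Sec.~\ref{s81}.

\section{Accuracy of predictions with few parameters}
\label{s6}

This section contains the proof of Theorem~\ref{t3}.

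\subsection{Strength and band width}

Let $a:=2\Delta_v/\pi$. For $0<u\le1$, consider
\begin{equation}
f(x)=\alpha\lambda^2\left[\frac{1-u}{1+(x/ua)^2}+\frac{u}{1+(x/a')^2}\right],\qquad a':=\frac{1-u+u^2}{u}\,a .
\end{equation}
All these profiles have strength $\alpha\lambda^2$ and band width $\Delta_v$. Their golden-rule rate is
\[
\Psi(t)=\pi\alpha\lambda^2\bigl[(1-u)(1-e^{-uat})+u(1-e^{-a't})\bigr]\le\pi\alpha\lambda^2u\,(1+at).
\]
By Theorem~\ref{t1}, $g(t)^2\to1$ as $u\to0$ at any fixed $t$. For $u=1$, on the other hand, $g(t)\to0$ as $t\to\infty$ by Theorem~\ref{t2}. At a sufficiently late time, the family thus contains values of $g(t)^2$ as close as we like to both $0$ and $1$. This proves part (a).

\subsection{Lower bound for any $n$ parameters}
\label{s62}

For $k\ge1$, the profile
\begin{equation}
f_k(x):=\pi k\,[\delta(x-2\pi k)+\delta(x+2\pi k)]
\label{lines}
\end{equation}
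has $\Psi(t)=\sin2\pi kt$. Put $N:=2n$ and $u:=1/250$. For $y\in[-1,1]^N$, define
\[
f^y:=\frac{u}{\sqrt N}\sum_{k=1}^N(2+y_k)f_k .
\]
The associated rates satisfy $\|\Psi^y\|_{[0,1]}^2\le9u^2/2$. In particular, $\tau\ge1$ for all these profiles, and (\ref{lin}) applies.

Let $X$ be the union of the $n$-dimensional faces of the cube. Each of its points has at least $n$ coordinates equal to $\pm1$. As the $n$-skeleton of a contractible complex, $X$ is $(n-1)$-connected. Hence there is a continuous odd map from the sphere $S^n$ to $X$ \cite{mat03}. It is built inductively, by extending from an equator over one hemisphere and then by oddness over the other.

The Borsuk--Ulam theorem states that every continuous map $S^n\to\RR^n$ takes equal values at some pair of antipodes. Given any $n$-parameter prediction, we therefore find $y\in X$ with
\[
P(f^y)=P(f^{-y}).
\]

It remains to show that the two response functions differ. The function
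\[
\Phi:=\Psi^y-\Psi^{-y}=\frac{2u}{\sqrt N}\sum_{k=1}^Ny_k\sin2\pi kt
\]
vanishes at $t=0$ and $t=1$. It satisfies $\|\Phi\|_{[0,1]}\ge u$ and $\|\dot\Phi\|_{[0,1]}\le2\pi N\|\Phi\|_{[0,1]}$. By (\ref{lin}),
\begin{equation}
\|\dot g^y-\dot g^{-y}+\Phi\|_{[0,1]}\le54u^2<u/2 .
\label{sep}
\end{equation}
Integration by parts gives
\[
\int_0^1(g^y-g^{-y})\,\dot\Phi\,dt=-\int_0^1(\dot g^y-\dot g^{-y})\,\Phi\,dt\ge\tfrac12\|\Phi\|_{[0,1]}^2 .
\]
Thus $|g^y-g^{-y}|\ge u/(8\pi n)$ somewhere in $[0,1]$. Both functions exceed $1/2$ there, so their squares differ by at least as much. They receive the same prediction, and therefore
\begin{equation}
e_n(K)\ge\frac{u}{16\pi n}\qquad(1\le K\le\infty).
\end{equation}

Finally, replace the delta functions in (\ref{lines}) by sufficiently narrow Gaussians. This changes every $\Psi^y$ on $[0,1]$ by an arbitrarily small amount, uniformly in $y$. The left side of (\ref{sep}), with the same $\Phi$ as before, stays below $u/2$. So the bound also holds for smooth profiles. The proof needs continuity of $P$ only on this finite-dimensional family, so it covers parameters such as $f(0)$ and $\Delta_v$ as well.

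\subsection{A matching prediction}

We may assume $n\ge2$. Put $m:=\lfloor n/2\rfloor$ and
\[
\Lambda(t):=\frac{t}{\tau\sqrt K}+\int_0^t|\dot g(s)|\,ds .
\]
This function is strictly increasing. By (\ref{action}) and Cauchy--Schwarz, $\Lambda(K\tau)\le C\sqrt K$.

Define $0=t_0<\dots<t_m=K\tau$ by $\Lambda(t_j)=(j/m)\Lambda(K\tau)$. As parameters we take $t_j$ and $g(t_j)$ for $j=1,\dots,m$. They are continuous in $f$. Indeed, $\tau$ is continuous, and Gronwall's inequality applied to (\ref{ide}) shows that $g$ and $\dot g$ depend continuously on $f$, locally uniformly in $t$.

Predict the value $g(t_j)^2$ between $t_{j-1}$ and $t_j$. The error is at most $2\Lambda(K\tau)/m\le C\sqrt K/n$. To cover all times, take $K=n$ and predict zero after $t_m$. By (\ref{decay}), the error is then at most $C(n^{-1/2}+n^{-2\kappa})\le Cn^{-2\kappa}$. This completes the proof of Theorem~\ref{t3}.

These parameters are read off from $g$ itself. The construction serves to show that the lower bound is sharp and is not meant as a practical formula.

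\section{Comparison with earlier work}
\label{s7}

Equation (\ref{dyson}) goes back to Wigner's work on band matrices \cite{wig}. General profiles were treated in Refs.~\cite{fyo96,shl96}. The time-dependent form (\ref{ide}) is also Kraichnan's equation for a random oscillator \cite{kra61,fri70}. Guionnet and Mazza \cite{gui05} studied its long-time behavior with the opposite sign and a non-negative kernel, in which case the solutions grow. For a flat profile and weak coupling, a relaxation law of the type (\ref{pred}) was proved by Erd\H{o}s, Henheik, Reker and Riabov \cite{ehrr}. The evidence for universality in Refs.~\cite{dab21,dab20a} consists of limits at a fixed shape of the profile and of numerical examples. We know of no earlier decay estimate that is uniform over all profiles, nor of an earlier lower bound on the number of parameters.

The closest rigorous tools are those of Ajanki, Erd\H{o}s and Kr\"uger \cite{aek} for the equation $-1/m=z+a+Sm$ on a probability space. Inequality (\ref{contr}) is their bound on the operator $|m|S|m|$. The idea of combining it with the phase of $m^2$ to obtain regularity is also theirs. For $a=0$, they deduce $\|m\|_2\le2/|z|$ (their Theorem 2.1), which is the model for our bound on $Y$. They also prove $1/3$-H\"older continuity of the density (their Theorem 2.4). That result assumes bounded $a$, a bounded solution, and a smoothing, uniformly primitive $S$, and its constants depend on these data.

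Equation (\ref{dyson}) has an index set of infinite measure, an unbounded potential, and an operator that need be neither smoothing nor primitive. Our constants are also independent of its norm $f(\RR)$. The two-sidedness argument in Sec.~\ref{s52} and the splitting of the profile in Sec.~\ref{s54} take the place of those hypotheses. The price is a small exponent $\kappa$.

The function $S_1$ is standard. For a classical Gaussian frequency noise, the averaged amplitude is exactly $e^{-S_1(t)}$ \cite{kub63}, and $S_1$ underlies the Kofman--Kurizki formula for modified decay rates \cite{kof00}. This classical amplitude can decay almost to zero and then revive completely. Theorem~\ref{t1} shows that the solution of (\ref{ide}) cannot.

The quantity $e_n(K)$ is a variant of the non-linear widths of DeVore, Howard and Micchelli \cite{dev89}, from whom we take the use of the Borsuk--Ulam theorem. Approximation with knots that equidistribute the variation is due to Kahane; see Ref.~\cite{dev98}. The new input that makes the two bounds meet is (\ref{action}), together with (\ref{lin}).

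\section{Examples}
\label{s8}

\subsection{A pair of lines}
\label{s81}

Take $f=uf_1$ with $f_1$ from (\ref{lines}). Then
\[
S_1(1/2)=u/\pi,\qquad S_1(1)=0,\qquad S_2(1)=u^2/2 .
\]
For small $u$, Eq.~(\ref{law}) gives
\[
1-g(1/2)^2\asymp u,\qquad 1-g(1)^2\asymp u^2 .
\]
The same holds if the two lines are replaced by sufficiently narrow Gaussians. Hence the exponent in (\ref{irr}) cannot be lowered, which completes the proof of Theorem~\ref{t1}.

For large $u$ the classical amplitude $e^{-S_1}$ still returns to one at $t=1$. In contrast, $\tau\to0$ as $u\to\infty$, and so $g(1)\to0$ by (\ref{decay}).

\subsection{Power-law profiles}

Sela, Aisenberg, Kottos, Elgart and Cohen \cite{sel10} studied band matrices with the profile
\[
f(x)=u\,|x|^{s-1}e^{-|x|/\omega_c}.
\]
For $0<s<2$, they proposed a stretched exponential decay of the survival amplitude, with a decay time independent of the cutoff $\omega_c$. Indeed, $S_1(t)$ tends to a finite multiple of $t^{2-s}$ as $\omega_c\to\infty$.

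However, $a_j^2$ then tends to a quantity of order $|j|^{2s-4}$ for large $|j|$. For $s\ge3/2$ this is not summable, in any choice of units. Lemma~\ref{l1}(i) shows that $S_2(t)\to\infty$ for every $t>0$, so that $\tau\to0$. Theorem~\ref{t2} now gives, at fixed $u>0$,
\begin{equation}
\lim_{\omega_c\to\infty}g(t)=0\qquad\text{for all }t>0,\quad 3/2\le s<2 .
\end{equation}
Equation (\ref{ide}) describes the limit of infinite level density at fixed cutoff. With the limits taken in this order, there is thus no positive cutoff-independent decay time for $s\ge3/2$.

If we write $S_1\propto t^{2H}$, the threshold is $H=1/4$. The same value is known as the threshold for the convergence of the L\'evy area of fractional Brownian motion \cite{cou02}.

\section{Conclusions}
\label{s9}

For every profile of finite total weight, the response function has a single relaxation time, given by (\ref{tau}). The size of $1-g^2$ and the integral of $\dot g^2$ are fixed up to absolute constants, and $g$ lies below a common decaying envelope. The detailed shape of $g$ is not universal. Over a fixed number of relaxation times, a worst-case accuracy $\delta$ requires of the order of $1/\delta$ continuous parameters, and that many suffice.

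Two questions remain open. We have not found the best exponent in (\ref{decay}). It cannot exceed $3/2$, because $f(x)=\delta(x)$ gives $g(t)=J_1(2t)/t$. We also do not know whether the error $1/n$ is attainable on the whole time axis, where the two bounds in (\ref{width}) differ. No attempt has been made to optimize the constants.

\appendix

\section{Basic properties of $G(z)$}
\label{appA}

We include the standard construction for completeness. Let $v^2:=f(\RR)$, and let $\mathcal H$ be the set of transforms $\int\nu(dE)/(z-E)$ of even probability measures, defined for $\im z<0$. By Nevanlinna's theorem, these are the analytic functions with $\im G>0$, $G(-z^*)=-G(z)^*$, and $zG(z)\to1$ as $z\to-i\infty$. They satisfy $|G(z)|\le1/|\im z|$.

The map $G\mapsto1/(z-f*G)$ preserves $\mathcal H$. It contracts the supremum norm on $\im z\le-2v$ by a factor $1/4$. By Vitali's theorem, its iterates converge on the whole lower half-plane to a solution of (\ref{dyson}), and that equation shows that the limit lies in $\mathcal H$.

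Since $|zG-1|\le v^2/\eta^2$ at $z=-i\eta$, the measure $\nu$ has finite variance. Its Fourier transform $g$ is therefore twice continuously differentiable. We have $\Sigma(z)=i\int_0^\infty e^{-izt}\tilde f(t)g(t)\,dt$, so $zG-1=G\Sigma$ is the Laplace transform of (\ref{ide}). The solution of (\ref{ide}) is unique by Gronwall's inequality.

\section{Proof of Lemma~\ref{l1}}
\label{appB}

Write $|a|^2:=\sum_ja_j^2$. For a finite complex measure $m$ with Fourier transform $\tilde m$, we have
\begin{equation}
\int e^{-|t|}|\tilde m(t)|^2dt=2\iint W(y-y')^2\,m(dy)\,m^*(dy')\le C\sum_j|m|(I_j)^2 .
\label{sieve}
\end{equation}

(i) The part of $f$ in $[-1,1]$ contributes at most $2f([-1,1])\le C|a|$ to $|\Psi|$ on $[0,2]$. The remaining contribution is $\im\tilde m$ with $m=\one_{|x|>1}f/x$. Hence (\ref{sieve}) gives $\|\Psi\|_{[0,2]}\le C|a|$.

For the converse we use Wiener's positivity argument. Let $\chi(t):=\max\{1-|t|,0\}$. Its Fourier transform $\tilde\chi$ is non-negative, and $\tilde\chi\ge c$ on $[-1,1]$. The Fourier transform of $\chi\tilde f$ is $f*\tilde\chi$, which is at least $cf(I_j)$ on $I_j$. Now $\chi\tilde f=\frac{d}{dt}(\chi\Psi)-\dot\chi\Psi$, and $\Psi$ is odd. By Plancherel's theorem,
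\[
c|a|\le\|W\,(f*\tilde\chi)\|\le C\bigl(\|\chi\Psi\|+\|\dot\chi\Psi\|\bigr)\le C\epsilon .
\]
Thus $|a|\asymp\epsilon$ and $S_2(2)\le CS_2(1)$. A change of units gives the statement for all $t$.

(ii) By Minkowski's inequality,
\[
\|f*u\|_{I_n}\le\sum_kf(I_{n-k-1}\cup I_{n-k})\,\|u\|_{I_k}.
\]
It therefore suffices to bound the matrix with entries $W(n)f(I_{n-k-1}\cup I_{n-k})W(k)$. Since $\sum_nW(n)^2W(n-j)^2\le CW(j)^2$, its Hilbert--Schmidt norm is at most $C|a|$.

(iii) We have $\xi_0(x)=\re\,(x-i)^{-1}$, and $\int\xi_0\,df'=0$ because $f'$ is even. Hence
\[
\frac{(f'*\xi_0)(x)}{x}=-\re\int\frac{f'(dy)}{(y-i)(x+y-i)} .
\]
The modulus of the integral is at most $C\sum_ja_jW(x+j)\le C|a|$. This proves the pointwise bound.

For the $L^2$ bound, note that the integral is, up to a reflection, the convolution of $m(dy)=f'(dy)/(y-i)$ with $(x-i)^{-1}$. The Fourier transform of the latter function has modulus at most $2\pi e^{-|t|}$. Plancherel's theorem and (\ref{sieve}) bound the norm by $C|a|$.

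\end{document}
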